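# SLD-SGD: Condition-Number-Free Communication on Non-IID Data with Stagewise Leaders

Claude

*Autonomous unpublished manuscript*

## Abstract

With $N$ clients and $T$ iterations, Local SGD with a stagewise communication period attains the optimal rate $O(\frac1{NT})$ in $O(N\log T)$ rounds on IID data. On Non-IID data its guarantee is $O(\sqrt{NT})$ rounds. Accelerated methods use $O(\sqrt\kappa\log NT)$ rounds, where $\kappa$ is the condition number. In this paper we determine the communication complexity of the Non-IID model behind a standard benchmark for these methods: a fraction $s$ of each client's distribution is the global distribution, and the rest is arbitrary.

We propose the *S*tagewise *L*ea*D*er method (SLD), in which one random client performs the local updates throughout a stage. For any differentiable convex losses, $R$ rounds reduce the initial gap by a factor $(1-s)^{\lfloor R/2\rfloor}$. Conversely, no protocol guarantees a factor below $(1-s)^R/20$, even with unlimited local computation and arbitrary messages of polynomial length. This determines the number of rounds up to a factor of two. The answer does not involve the condition number, the dimension, the number of clients or the gradient dissimilarity. A stochastic version, SLD-SGD, attains the optimal rates $O(\frac1{NT})$ for strongly convex and $O(\frac1{\sqrt{NT}})$ for general convex objectives, both in $O(s^{-1}\log NT)$ rounds.

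## 1 Introduction

We study $N$ clients that jointly solve
$$\min_{x\in\mathbb R^d} f(x):=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x):=\mathbb E_{\xi\sim\mathcal P_i}\,\ell(x,\xi).\tag{1}$$
The local distributions $\mathcal P_i$ may differ. Their average $\mathcal P$ is the global distribution.

Shen et al. (2021) asked how little communication is compatible with the optimal statistical rate. Their STL-SGD needs a number of rounds logarithmic in $T$ in the IID case, but polynomial in $T$ in the Non-IID case. They left open whether combining stages with variance reduction could improve the latter.

For arbitrary partitions there is a known obstacle. Methods that work in the span of local gradients need $\Omega(\sqrt\kappa\log\frac1\epsilon)$ rounds for strongly convex objectives, $\Omega(\epsilon^{-1/2})$ for smooth convex ones and $\Omega(\epsilon^{-1})$ for Lipschitz ones, however many local steps they take (Arjevani and Shamir 2015). In the worst case, local steps gain nothing over accelerated mini-batch methods.

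However, the convex Non-IID experiments of Shen et al. do not use an arbitrary partition. Following Karimireddy et al. (2020), they deal out a fraction $s=1/2$ of the data at random and sort the rest by class. At the level of distributions, this gives
$$\mathcal P_i=s\,\mathcal P+(1-s)\,\mathcal Q_i.\tag{2}$$
We call $s$ the *overlap*. We allow any $\mathcal Q_i$, and a client does not know which component produced a sample. The usual measures of heterogeneity barely register (2): at $s=1/2$, it only halves the differences between local gradients and between local Hessians. We show that it nevertheless removes the condition number from the communication complexity.

**Main Contributions.**

- For any differentiable convex losses, SLD reaches relative error $\epsilon$ in $2\lceil\ln\frac1\epsilon/\ln\frac1{1-s}\rceil$ rounds, with one vector per message. Neither smoothness nor strong convexity is needed.
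- For smooth convex losses, SLD-SGD achieves the optimal rate and linear speedup in $O(s^{-1}\log NT)$ rounds. For general convex objectives, this replaces a power of $NT$ by a logarithm.
- Every randomized protocol needs $\ln\frac1{20\epsilon}/\ln\frac1{1-s}$ rounds. This bound places no structural restriction on the algorithm. In particular, $1/s$ cannot be accelerated to $1/\sqrt s$, although it can for quadratics.
- For $\rho$-weakly convex, $L$-smooth losses, a proximal variant has a round complexity that depends on $L$ only through $\log(L/\rho)$.

**Table 1.** Rounds sufficient for the optimal statistical rate on Non-IID data, for large $T$. The first two rows suppress the dependence on $\kappa$ and on gradient dissimilarity. Extra assumptions: (1) overlap $s$; (2) each loss is smooth and convex, and a sample can be evaluated at two points.

| Algorithm | Strongly convex | General convex | Extra assumptions |
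|---|---|---|---|
| Local SGD (Koloskova et al. 2020) | $\tilde O(\sqrt{NT})$ | $O((NT)^{3/4})$ | No |
| STL-SGD (Shen et al. 2021) | $O(\sqrt{NT})$ | – | No |
| SCAFFOLD (Karimireddy et al. 2020) | $\tilde O(\kappa)$ | $O(\sqrt{NT})$ | No |
| Accelerated mini-batch SGD (Woodworth et al. 2020) | $O(\sqrt\kappa\log NT)$ | $O((NT)^{1/4})$ | No |
| **SLD-SGD** | $O(s^{-1}\log NT)$ | $O(s^{-1}\log NT)$ | (1), (2) |

## 2 Related Works

**Hessian Similarity.** If local Hessians differ by at most $\tau$ and $f$ is $\mu$-strongly convex, then $O((1+\sqrt{\tau/\mu})\log\frac1\epsilon)$ rounds suffice (Kovalev et al. 2022). The latest analyses of Local SGD and SCAFFOLD also use this parameter (Patel et al. 2026; Tovmasyan et al. 2026). Under (2), $\tau$ can be of order $(1-s)L$, so these bounds remain polynomial in $\kappa$. Sharing data to reduce heterogeneity was proposed by Zhao et al. (2018) and Haddadpour et al. (2019).

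**Statistical Preconditioning.** This is the closest line of work. The local problem we solve is that of DANE (Shamir et al. 2014), viewed as a Bregman gradient step (Bauschke et al. 2017; Lu et al. 2018; Hendrikx et al. 2020). The linear rates in those works require two-sided bounds between $f$ and a fixed reference function. Under (2), they give $O(\frac Ns\log\frac1\epsilon)$ rounds with exact gradients, because one client can have $N$ times the average curvature. We need only the one-sided bound. Redrawing the reference client at the right rate replaces the other side and removes the factor $N$.

**Variance Reduction.** Our gradient estimator comes from SVRG and its streaming version (Johnson and Zhang 2013; Frostig et al. 2015). Local steps on a single client were used by Lee et al. (2017) for randomly partitioned data, and by Murata and Suzuki (2021) under Hessian similarity. Some structure in the noise is necessary: with only a bounded-variance oracle, linear speedup for general convex objectives takes polynomially many rounds even on IID data (Woodworth et al. 2021).

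**Lower Bounds.** Our hard instance uses the alternating chain of Arjevani and Shamir (2015) and the pointer-chasing argument of Nisan and Wigderson (1993). The new difficulty is that, under (2), every client holds every link of the chain. Acceleration under relative smoothness is known to fail in oracle models (Dragomir et al. 2022; Aguirre and Ostrovskii 2026). Those results do not cover clients that know their data completely.

## 3 Preliminaries

### Notations and Definitions

Norms are Euclidean, or Frobenius for matrices. For a differentiable function $\phi$, let
$$D_\phi(x,y):=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle .$$
For convex $f$, fix a minimizer $x^*$, put $f^*=f(x^*)$, and define
$$V(x):=D_f(x^*,x),\qquad \Delta(x):=\langle\nabla f(x),x-x^*\rangle=V(x)+f(x)-f^*.$$
The *initial gap* is $\Delta:=\Delta(x_0)\le\|\nabla f(x_0)\|\,\|x_0-x^*\|$.

**Definition 1 (Protocol).** In one round, all clients simultaneously broadcast a message. Each message depends on the sender's data, the earlier messages and shared randomness. The output is a function of the messages and the shared randomness.

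All proofs of lemmas, theorems and corollaries are in the appendix.

### Assumptions

**Assumption 1 (Overlap).** There are known numbers $s_i\in[0,1]$ such that $\mathcal P_i\ge s_i\mathcal P$ as measures, and $s:=\frac1N\sum_i s_i\in(0,1)$.

**Assumption 2.** Each $\ell(\cdot,\xi)$ is convex and differentiable, each $f_i$ is finite, and the set of minimizers of $f$ is nonempty and bounded.

**Assumption 3.** Each $\ell(\cdot,\xi)$ is $L$-smooth, and
$$\frac1N\sum_i\mathbb E_{\xi\sim\mathcal P_i}\|\nabla\ell(x^*,\xi)-\nabla f_i(x^*)\|^2\le\sigma^2 .$$

**Remark 1.** Model (2) is the case $s_i=s$. Assumption 1 also allows most clients to have $s_i=0$. The density ratios $d\mathcal P/d\mathcal P_i$ are unknown, so clients cannot reweight their data. Our upper bounds use the assumption only through the fact that
$$f_i-s_if=\int\ell(\cdot,\xi)\,d(\mathcal P_i-s_i\mathcal P)\quad\text{is convex.}\tag{3}$$

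### Review: Preconditioning by a Local Objective

A Bregman gradient step with reference function $\psi$ moves from $x$ to a minimizer of $D_\psi(y,x)+\langle\nabla f(x),y\rangle$. We use the following form of the three-point identity (Chen and Teboulle 1993).

**Lemma 1.** For any $x,y$, put $e=\nabla\psi(y)-\nabla\psi(x)+\nabla f(x)$. Then
$$D_\psi(x^*,y)+V(x)+f(y)-f^*+D_{\psi-f}(y,x)=D_\psi(x^*,x)+\langle e,y-x^*\rangle.\tag{4}$$

An exact step has $e=0$.

## 4 Local Updates with Stagewise Leaders

To *draw a leader* means to choose client $i$ with probability $s_i/(Ns)$, independently of the past. By (3), the function $f_i/s_i$ has at least the curvature of $f$, so it is a safe reference function. It may have far more curvature than $f$, but on average
$$\mathbb E_i\,D_{f_i/s_i}(x^*,x)=\frac1{Ns}\sum_{i:s_i>0}D_{f_i}(x^*,x)\le\frac{V(x)}s.\tag{5}$$
This bound holds only at points independent of the leader. The method therefore works in stages, and the analysis uses (5) once per stage.

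### SLD for General Convex Problems

**Algorithm 1: SLD$(f,x_0)$**

1. Draw a leader $i$.
2. For $t=0,1,2,\dots$:
   - Each client $i'$ broadcasts $\nabla f_{i'}(x_t)$.
   - The leader broadcasts $x_{t+1}\in\arg\min_y\{D_{f_i}(y,x_t)+s_i\langle\nabla f(x_t),y\rangle\}$.
   - With probability $s$, end the stage and draw a new leader $i$.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 is well defined. After $2t$ rounds,
$$\mathbb Ef(x_t)-f^*\le(1-s)^t\,\Delta .$$

Since no smoothness constant appears, smoothing the losses costs no communication.

**Corollary 1.** Suppose Assumption 1 holds, the losses are convex and $G$-Lipschitz but possibly non-differentiable, and $\|x_0-x^*\|\le B$. Then, for $\epsilon\le GB$, expected error $2\epsilon$ is reached in $2\lceil s^{-1}\ln(2GB/\epsilon)\rceil$ rounds.

**Remark 2.** Suppose $f$ is $\mu$-strongly convex. Appendix B verifies two extensions.

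- **Finite Precision.** For smooth $f_i$, the number of bits needed per coordinate is logarithmic in $1/\epsilon$ and the problem parameters.
- **Approximate Overlap.** Disjoint finite samples from (2) satisfy (3) only approximately. If every $f_i-sf+\frac{s\lambda}2\|\cdot\|^2$ is convex, the same guarantee is attainable with $1/s$ replaced by $1/s+\lambda/\mu$.

### SLD-SGD for Stochastic Problems

We now replace exact gradients by samples and the exact local solve by $k$ local SGD steps. Let $f$ be $\mu$-strongly convex and $\kappa=L/\mu$. We assume that every $s_i$ is either $0$ or at least $s/2$. This can be arranged by setting the smaller ones to zero, which at most halves $s$. Set
$$\eta=\frac1{16L},\qquad k=\Big\lceil\frac{256\kappa}s\Big\rceil,\qquad n=\Big\lceil\frac{32}s\Big\rceil,\qquad b_j=k+\lfloor2^{j-S-2}T\rfloor .$$

**Algorithm 2: SLD-SGD$(f,z_0,S,T)$**

For stages $j=1,\dots,S$:

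1. Put $x_0=z=z_{j-1}$. Draw a leader $i$ and put $\alpha=s_i/2$.
2. Let $\bar g$ be the average of $\nabla\ell(z,\xi)$ over $b_j$ fresh samples from each client.
3. For $t=0,\dots,n-1$:
   - Let $g_t$ be $\bar g$ plus the average of $\nabla\ell(x_t,\xi)-\nabla\ell(z,\xi)$ over $k$ fresh samples from each client.
   - The leader sets $y_0=x_t$. For $l=0,\dots,k-1$, it draws $\xi_l\sim\mathcal P_i$ and updates
   $$y_{l+1}=y_l-\eta\big(\nabla\ell(y_l,\xi_l)-\nabla\ell(x_t,\xi_l)+\alpha g_t\big).$$
   - The leader broadcasts $x_{t+1}$, chosen uniformly from $y_0,\dots,y_{k-1}$.
4. Choose $z_j$ uniformly from $x_1,\dots,x_n$.

Return $z_S$.

**Theorem 2.** Suppose Assumptions 1–3 hold, $f$ is $\mu$-strongly convex, and $T\ge10knS$. Then Algorithm 2 uses $(2n+1)S$ rounds and at most $T$ stochastic gradients per client, and
$$\mathbb Ef(z_S)-f^*\le4^{-S}\Delta(z_0)+\frac{64\sigma^2}{\mu NT}.$$

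**Remark 3.** Take $S=\lceil\log_4(2+\mu NT\Delta(z_0)/\sigma^2)\rceil$.

- **Linear Speedup.** The error is at most $65\sigma^2/(\mu NT)$, with no factor of $\kappa$, $1/s$ or $\log T$.
- **Communication Complexity.** The number of rounds is $O(S/s)$. Unlike the bounds for STL-SGD, it has no polynomial dependence on $N$ or $\kappa$, and no dependence on $\frac1N\sum_i\|\nabla f_i(x^*)\|^2$.
- **Local Computation.** The condition number appears only in the requirement $T=\Omega(\kappa S/s^2)$.

Because this requirement is linear in $\kappa$, the result extends to general convex objectives by regularization.

**Corollary 2.** Suppose Assumptions 1–3 hold, with the variance bound valid at every point, and $\|z_0-x^*\|\le B$. Put $\mu=\sigma/(B\sqrt{NT})$, $\kappa=1+L/\mu$ and $S=\lceil\log_4\kappa\rceil$. Run Algorithm 2 on the $(L+\mu)$-smooth losses $\ell+\frac\mu2\|\cdot-z_0\|^2$. If $T\ge10knS$, then
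$$\mathbb Ef(z_S)-f^*\le\frac{66\,\sigma B}{\sqrt{NT}} .$$

For fixed $L,B,\sigma$, this takes $O(s^{-1}\log NT)$ rounds. The condition on $T$ holds once $T/\log^2(NT)=\Omega(N/s^4)$.

### SLD for Non-Convex Problems

Call a loss $\rho$-weakly convex if adding $\frac\rho2\|x\|^2$ makes it convex. As in the non-convex variant of STL-SGD, we solve a sequence of regularized problems. Given $z_{j-1}$, let $z_j$ be the result of $\lceil s^{-1}\ln(15L^2/\rho^2)\rceil$ iterations of Algorithm 1, started at $z_{j-1}$, on the losses $\ell+\rho\|\cdot-z_{j-1}\|^2$.

**Theorem 3.** Suppose Assumption 1 holds, every loss is $L$-smooth and $\rho$-weakly convex with $0<\rho\le L$, and $f^*=\inf f$ is finite. Then
$$\frac1S\sum_{j=1}^S\mathbb E\|\nabla f(z_j)\|^2\le\frac{8\rho\,(f(z_0)-f^*)}S .$$
If $f$ also satisfies the Polyak-Łojasiewicz condition $\|\nabla f\|^2\ge2\mu(f-f^*)$, then
$$\mathbb Ef(z_S)-f^*\le\Big(1+\frac\mu{4\rho}\Big)^{-S}(f(z_0)-f^*).$$

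This theorem uses exact local gradients. We do not claim linear speedup for it.

## 5 Lower Bounds

**Theorem 4.** Let $s\in(0,1)$, let $N$ be even, and let $R,M\ge1$ be integers. There is a finite family of smooth, strongly convex losses in dimension $d=O(R^5\log^2(2RM))$, with condition number $\mathrm{poly}(R,M)/(1-s)$, that has the following property. For every randomized $R$-round protocol that broadcasts $M$ bits per round in total, there are distributions satisfying (2) on which its output $\hat x$ obeys
$$\mathbb Ef(\hat x)-f^*\ge\frac1{20}(1-s)^R\,\Delta(0).$$
This holds even if each client knows the losses and its own distribution exactly and has unlimited computation.

**Remark 4.**

- **Tightness.** The dimension is polylogarithmic in $M$, so messages of any polynomial length in $d$ are covered. Together with Theorem 1 and Remark 2, the worst-case number of rounds for error $\epsilon\Delta$ lies between $1-o(1)$ and $2+o(1)$ times
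$$\frac{\ln(1/\epsilon)}{\ln(1/(1-s))}\qquad(\epsilon\to0).$$
For $s\le1/2$, the round count in Remark 3 is therefore optimal up to a constant among bounds that do not involve $\kappa$ or $d$.
- **Quadratics Are Easier.** Under (2), positive definite Hessians satisfy $H_i\succeq sH$. Convexity and monotonicity of matrix inversion give $H^{-1}\preceq\frac1N\sum_iH_i^{-1}\preceq s^{-1}H^{-1}$. Chebyshev iteration with this preconditioner takes $O(s^{-1/2}\log\frac1\epsilon)$ rounds. Theorem 4 excludes this rate for general convex losses.
- **Average Distances Cannot Replace Overlap.** In the hard instance, move mass $1-\gamma$ of every client to a common example with zero loss, and multiply the other losses by $1/\gamma$. The $f_i$ and the lower bound are unchanged. Yet the total variation, KL and $\chi^2$ divergences of each $\mathcal P_i$ from $\mathcal P$ become at most $\gamma$.

When $\kappa$ is small, accelerated gradient descent may be faster than SLD. In the usual restricted model, the better of the two is optimal. In a *span protocol*, each client maintains a subspace, initially $\{0\}$. Between rounds it may repeatedly add to this subspace $\nabla f_i(v)$, or the minimizer of $f_i+\gamma\|\cdot\|^2-\langle v,\cdot\rangle$, for any $v$ in the subspace and $\gamma\ge0$. In each round, all subspaces are replaced by their sum. The output lies in the last sum.

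**Theorem 5.** Let $N$ be even, $s\le\frac12$, $\kappa\ge2500$ and $s'=\max\{s,25/\sqrt\kappa\}$. For every $R$ there is an instance satisfying (2), with $L$-smooth and $\mu$-strongly convex $f_i$ and $L/\mu\le\kappa$, on which every $R$-round span protocol has
$$f(\hat x)-f^*\ge\tfrac25(1-s')^{2R}\Delta(0).$$

For small $\epsilon$, the complexity of span protocols is thus $\Theta(\min\{1/s,\sqrt\kappa\}\log\frac1\epsilon)$.

## 6 Conclusion

For convex losses, the overlap between local and global distributions determines the worst-case number of communication rounds up to a factor of two. Keeping one random leader per stage attains this bound. With local SGD steps, the same idea gives linear speedup on Non-IID data in logarithmically many rounds. The exact constant and linear speedup for non-convex losses remain open. Our results are theoretical, and we report no experiments.

## References

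- Aguirre, J. M.; Ostrovskii, D. M. 2026. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476.
- Arjevani, Y.; Shamir, O. 2015. Communication complexity of distributed convex learning and optimization. *NeurIPS*.
- Bauschke, H.; Bolte, J.; Teboulle, M. 2017. A descent lemma beyond Lipschitz gradient continuity. *Math. Oper. Res.*
- Chen, G.; Teboulle, M. 1993. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.*
- Dragomir, R.-A.; Taylor, A.; d'Aspremont, A.; Bolte, J. 2022. Optimal complexity and certification of Bregman first-order methods. *Math. Program.*
- Frostig, R.; Ge, R.; Kakade, S.; Sidford, A. 2015. Competing with the empirical risk minimizer in a single pass. *COLT*.
- Haddadpour, F.; Kamani, M.; Mahdavi, M.; Cadambe, V. 2019. Trading redundancy for communication. *ICML*.
- Hendrikx, H.; Xiao, L.; Bubeck, S.; Bach, F.; Massoulié, L. 2020. Statistically preconditioned accelerated gradient method for distributed optimization. *ICML*.
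- Johnson, R.; Zhang, T. 2013. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.
- Karimireddy, S. P.; et al. 2020. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*.
- Koloskova, A.; et al. 2020. A unified theory of decentralized SGD with changing topology and local updates. *ICML*.
- Kovalev, D.; et al. 2022. Optimal gradient sliding and its application to distributed optimization under similarity. *NeurIPS*.
- Lee, J. D.; Lin, Q.; Ma, T.; Yang, T. 2017. Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. *JMLR*.
- Lu, H.; Freund, R.; Nesterov, Y. 2018. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*
- Murata, T.; Suzuki, T. 2021. Bias-variance reduced local SGD for less heterogeneous federated learning. *ICML*.
- Nesterov, Y. 2018. *Lectures on Convex Optimization*. Springer.
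- Nisan, N.; Wigderson, A. 1993. Rounds in communication complexity revisited. *SIAM J. Comput.*
- Patel, K. K.; et al. 2026. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731.
- Shamir, O.; Srebro, N.; Zhang, T. 2014. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.
- Shen, S.; Cheng, Y.; Liu, J.; Xu, L. 2021. STL-SGD: Speeding up Local SGD with stagewise communication period. *AAAI*; arXiv:2006.06377.
- Tovmasyan, Z.; et al. 2026. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663.
- Woodworth, B.; Patel, K. K.; Srebro, N. 2020. Minibatch vs Local SGD for heterogeneous distributed learning. *NeurIPS*.
- Woodworth, B.; Bullins, B.; Shamir, O.; Srebro, N. 2021. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*.
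- Zhao, Y.; et al. 2018. Federated learning with non-IID data. arXiv:1806.00582.

## Appendix A: Proofs for Section Preliminaries

**Proof of Lemma 1.** Expanding the definitions gives
$$D_\psi(x^*,x)-D_\psi(x^*,y)-D_\psi(y,x)=\langle\nabla\psi(y)-\nabla\psi(x),x^*-y\rangle=\langle\nabla f(x)-e,\,y-x^*\rangle$$
and
$$\langle\nabla f(x),y-x^*\rangle=f(y)-f^*-D_f(y,x)+V(x).$$
Substitute the second identity into the first. ∎

We also use a standard inequality (Nesterov 2018, Theorem 2.1.5). For convex, $L$-smooth $\phi$,
$$\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2L\min\{D_\phi(x,y),D_\phi(y,x)\}.\tag{6}$$

## Appendix B: Proofs for General Convex Problems

**Proof of Theorem 1.** Let $\psi_t=f_i/s_i$, where $i$ is the leader in iteration $t$. By (3), $\psi_t-f$ is convex. Up to a positive factor and an additive constant, the leader minimizes
$$m_t(y)=f(y)+D_{\psi_t-f}(y,x_t)\ge f(y).$$
A convex function with a nonempty bounded set of minimizers has bounded sublevel sets, so $m_t$ attains its minimum. Moreover,
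$$f(x_{t+1})\le m_t(x_{t+1})\le m_t(x_t)=f(x_t).$$

Put $\varepsilon_t=f(x_t)-f^*$ and $\Phi_t=D_{\psi_t}(x^*,x_t)-V(x_t)\ge0$. Lemma 1 with $e=0$ gives
$$D_{\psi_t}(x^*,x_{t+1})\le\Phi_t-\varepsilon_{t+1}.\tag{7}$$
Condition on everything up to the computation of $x_{t+1}$, and write $\mathbb E'$ for the conditional expectation. The leader is kept with probability $1-s$ and redrawn with probability $s$. By (5) and (7),
$$\mathbb E'\Phi_{t+1}\le(1-s)D_{\psi_t}(x^*,x_{t+1})+s\cdot\frac{V(x_{t+1})}s-V(x_{t+1})\le(1-s)(\Phi_t-\varepsilon_{t+1}).$$
Define $\Psi_t=\frac s{1-s}\Phi_t+\varepsilon_t$. Since $\varepsilon_{t+1}\le\varepsilon_t$,
$$\mathbb E'\Psi_{t+1}\le s\Phi_t+(1-s)\varepsilon_{t+1}\le(1-s)\Psi_t.\tag{8}$$
By (5), $\mathbb E\Phi_0\le\frac{1-s}sV(x_0)$, so $\mathbb E\Psi_0\le V(x_0)+\varepsilon_0=\Delta$. The theorem follows from $\varepsilon_t\le\Psi_t$. ∎

**Proof of Corollary 1.** Replace each loss by its Moreau envelope with parameter $\epsilon/G^2$. The envelope is convex, differentiable and $G$-Lipschitz, and lies between $\ell-\epsilon/2$ and $\ell$. Add $\frac\epsilon{2B^2}\|x-x_0\|^2$ to every loss. Call the resulting objective $\tilde f$ and its minimizer $\tilde x$. Then
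$$f^*-\frac\epsilon2+\frac\epsilon{2B^2}\|\tilde x-x_0\|^2\le\tilde f(\tilde x)\le\tilde f(x^*)\le f^*+\frac\epsilon2 .$$
Hence $\|\tilde x-x_0\|\le\sqrt2B$, and the initial gap of $\tilde f$ is at most $\sqrt2GB$. Also, $f(x)-f^*\le\tilde f(x)-\tilde f(\tilde x)+\epsilon$ for all $x$. Apply Theorem 1 to $\tilde f$. ∎

**Details for Remark 2.** Suppose rounding leaves a residual $\|e\|\le\omega$ in each of $t$ iterations, with $t\omega^2\le2\mu\Delta$. The residual is the gradient of the $\mu$-strongly convex local model at the new iterate. So $f$ increases by at most $\omega^2/(2\mu)$ per iteration, and all iterates stay within distance $2\sqrt{\Delta/\mu}$ of $x^*$. By Lemma 1, (8) acquires an additive error of at most $2\omega\sqrt{\Delta/\mu}+\omega^2/(2\mu)$. It suffices to round gradients to accuracy $\omega/2$ and iterates to accuracy $s_i\omega/(2L)$, with $\omega$ polynomially small.

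For approximate overlap, draw the leader uniformly and use $\psi=f_i/s+\frac\lambda2\|\cdot\|^2$. Then $\psi-f$ is convex, and (5) holds with $\tilde s=(1/s+\lambda/\mu)^{-1}$ in place of $s$. If stages end with probability $\tilde s$, the proof of Theorem 1 applies unchanged.

## Appendix C: Proofs for Stochastic and Non-Convex Problems

**Lemma 2.** Conditionally on its starting point $z$, stage $j$ of Algorithm 2 satisfies
$$\mathbb E\Delta(z_j)\le\frac{V(z)}4+\frac{8\sigma^2}{\mu Nb_j}.$$

*Proof.* Condition also on the leader $i$, and put $\psi=f_i/\alpha$. By (3), $\psi-2f$ is convex, so
$$D_{\psi-f}\ge\tfrac12D_\psi\ge D_f.\tag{9}$$
Note that $s/4\le\alpha\le1/2$. Let $\nu_t=g_t-\nabla f(x_t)$.

*Step 1: the global gradient.* By (6),
$$\frac1N\sum_{i'}\mathbb E_{\xi\sim\mathcal P_{i'}}\|\nabla\ell(x,\xi)-\nabla\ell(x^*,\xi)\|^2\le2LV(x).$$
So $\bar g$ has variance at most $(2\sigma^2+4LV(z))/(Nb_j)$. Given the past, $g_t-\bar g$ has mean $\nabla f(x_t)-\nabla f(z)$ and variance at most $4L(V(x_t)+V(z))/(Nk)$. Using $b_j\ge k\ge256\kappa$, we get
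$$\frac2\mu\mathbb E\|\nu_t\|^2\le\frac{4\sigma^2}{\mu Nb_j}+\frac{\mathbb EV(x_t)}{32}+\frac{V(z)}{16}.\tag{10}$$

*Step 2: the local steps.* Lemma 1 does not require a small residual. It only requires a bound on the residual's inner product with $y-x^*$. We obtain this from the regret of the local steps against the *global* minimizer.

Condition on the past, including $x_t$ and $g_t$. Write $e(y)=\nabla\psi(y)-\nabla\psi(x_t)+\nabla f(x_t)$ and $y_{l+1}=y_l-\eta v_l$. Given $y_l$, the vector $v_l$ has mean $\alpha(e(y_l)+\nu_t)$. By (6), its second moment is at most $4L\alpha D_\psi(y_l,x_t)+2\alpha^2\|g_t\|^2$. Sum the identities
$$2\eta\langle v_l,y_l-x^*\rangle=\|y_l-x^*\|^2-\|y_{l+1}-x^*\|^2+\eta^2\|v_l\|^2$$
over $l$, take expectations, and divide by $2\eta\alpha k$. Since $x_{t+1}$ is a uniformly chosen $y_l$,
$$\mathbb E\langle e(x_{t+1})+\nu_t,\,x_{t+1}-x^*\rangle\le\frac{\|x_t-x^*\|^2}{2\eta\alpha k}+\eta\alpha\|g_t\|^2+2\eta L\,\mathbb ED_\psi(x_{t+1},x_t).$$
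We bound the three terms on the right.

- Strong convexity gives $\|x_t-x^*\|^2\le2V(x_t)/\mu$. So the first term is at most $16\kappa V(x_t)/(\alpha k)\le V(x_t)/4$.
- By (6), $\|g_t\|^2\le4LV(x_t)+2\|\nu_t\|^2$. So the second term is at most $V(x_t)/8+\|\nu_t\|^2/\mu$.
- By (9) and $2\eta L=1/8$, the third term is at most $\mathbb ED_{\psi-f}(x_{t+1},x_t)$.

Young's inequality and strong convexity also give
$$-\langle\nu_t,x_{t+1}-x^*\rangle\le\frac{\|\nu_t\|^2}\mu+\frac{f(x_{t+1})-f^*}2 .$$

*Step 3: telescoping.* Insert these bounds into (4) with $x=x_t$ and $y=x_{t+1}$, and apply (10). As $1-\frac14-\frac18-\frac1{32}\ge\frac12$,
$$\mathbb ED_\psi(x^*,x_{t+1})+\tfrac12\mathbb E\big[V(x_t)+f(x_{t+1})-f^*\big]\le\mathbb ED_\psi(x^*,x_t)+\frac{V(z)}{16}+\frac{4\sigma^2}{\mu Nb_j}.$$
Sum over $t=0,\dots,n-1$ and use $D_\psi(x^*,x_n)\ge V(x_n)/2$ to obtain
$$\frac1n\sum_{t=1}^n\mathbb E\Delta(x_t)\le\frac{2D_\psi(x^*,z)}n+\frac{V(z)}8+\frac{8\sigma^2}{\mu Nb_j}.$$
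Finally, average over the leader, which is independent of $z$. By (5), the first term on the right has mean at most $4V(z)/(sn)\le V(z)/8$. ∎

**Proof of Theorem 2.** We have $V(z)\le\Delta(z)$ and $b_j\ge2^{j-S-2}T$. Iterating Lemma 2 gives
$$\mathbb Ef(z_S)-f^*\le\mathbb E\Delta(z_S)\le4^{-S}\Delta(z_0)+\frac{32\sigma^2}{\mu NT}\sum_{j=1}^S2^{j-S}\le4^{-S}\Delta(z_0)+\frac{64\sigma^2}{\mu NT}.$$
A client computes at most $\sum_jb_j+4knS\le T/2+5knS\le T$ gradients. Each stage uses one round for $\bar g$ and two rounds for each $t$. ∎

**Proof of Corollary 2.** The regularized minimizer lies within distance $B$ of $z_0$, and $\|\nabla f(z_0)\|\le LB$. So the regularized initial gap is at most $LB^2$. Regularization adds at most $\mu B^2/2$ to the error. By Theorem 2, the total error is at most
$$\frac{LB^2}\kappa+\frac{64\sigma^2}{\mu NT}+\frac{\mu B^2}2\le\frac{66\,\sigma B}{\sqrt{NT}}.\qquad∎$$

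**Proof of Theorem 3.** Condition on $z=z_{j-1}$. The function $F=f+\rho\|\cdot-z\|^2$ is $\rho$-strongly convex and $3L$-smooth, and its losses are convex. Let $\hat z$ be its minimizer, and put $\varepsilon=F(z_j)-F(\hat z)$. The initial gap of $F$ is at most $3L\|z-\hat z\|^2$, so Theorem 1 gives
$$\mathbb E\varepsilon\le\frac{\rho^2}{5L}\|z-\hat z\|^2 .$$
Since $\nabla f(z_j)=\nabla F(z_j)-2\rho(z_j-z)$, inequality (6) yields
$$\|\nabla f(z_j)\|^2\le12L\varepsilon+8\rho^2\|z_j-z\|^2 .$$
Strong convexity of $F$ yields
$$f(z)-f(z_j)\ge\frac\rho2\|z-\hat z\|^2-\varepsilon+\rho\|z_j-z\|^2 .$$
Combining the two and using $\rho\le L$,
$$8\rho\,(f(z)-f(z_j))-\|\nabla f(z_j)\|^2\ge4\rho^2\|z-\hat z\|^2-20L\varepsilon .$$
The right side has nonnegative mean, so $\mathbb E\|\nabla f(z_j)\|^2\le8\rho\,\mathbb E[f(z_{j-1})-f(z_j)]$. Summing over $j$ proves the first claim. Bounding the left side below by $2\mu\,\mathbb E[f(z_j)-f^*]$ proves the second. ∎

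## Appendix D: Proofs of the Lower Bounds

The instance is a chain in which the optimal value of each block determines the next through a private table. Overlap forces every client to hold the examples that encode the other clients' tables. We pair each such example with a decoy of opposite sign, and give the two equal weight at clients that should not see the table. The decoys weaken each link of the chain by exactly $1-s$.

### The Construction

The parameters are $s$, a number $\delta\in(0,\frac14]$, and integers $J,W,m\ge1$. Fix unit vectors $u_1,\dots,u_W\in\{\pm m^{-1/2}\}^m$ such that
$$|\langle u_v,u_w\rangle|\le\delta/8\qquad(v\ne w).\tag{11}$$
By Hoeffding's inequality and a union bound, such vectors exist whenever $m\ge256\,\delta^{-2}\ln W$. Put
$$r=\frac{(1-s)(1-\delta)}{1+\delta}\ge(1-s)(1-2\delta).$$

**Losses.** The variable is $x=(X_1,\dots,X_J)$ with $X_j\in\mathbb R^{m\times m}$, so $d=Jm^2$. Write $Y_j=r^{-j/2}X_j$, and fix the constant $Y_0=u_1u_1^\top$. Define
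$$h(t)=\begin{cases}t^2/(2\delta),&0\le t\le\delta,\\ t-\delta/2,&t>\delta,\end{cases}\qquad \Gamma(t)=\int_{-\infty}^t\min\{1,\max\{0,4v/\delta-1\}\}\,dv .$$
Thus $\Gamma'=0$ on $(-\infty,\delta/4]$ and $\Gamma'=1$ on $[\delta/2,\infty)$.

Let $J'$ be the even number in $\{J,J+1\}$. An example is a tuple $\xi=(j,w,p,a)\in[J']\times[W]\times[m]\times\{\pm1\}$, and $j$ is its *level*. For $j\le J$, define
$$A_\xi(x)=h(\|Y_{j-1}u_w\|)-a(1-\delta)\sqrt m\,(u_w^\top Y_j)_p,\qquad\varphi_\xi(x)=r^{j-1}\,\Gamma(A_\xi(x)).$$
For $j>J$, let $\varphi_\xi=0$. The losses are
$$\ell(x,\xi)=\frac\delta2\|x\|^2+\frac12\|X_J\|^2+J'W\varphi_\xi(x).$$

The function $A_\xi$ is convex and $(r^{1-j}/\delta)$-smooth, and $\|\nabla A_\xi\|^2\le r^{1-j}+mr^{-j}$. The function $\Gamma$ is convex, nondecreasing, $1$-Lipschitz and $(4/\delta)$-smooth. Hence $\varphi_\xi$ is convex and smooth with constant
$$\frac{5+4m/r}\delta\le\frac{9m}{\delta r}.\tag{12}$$
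Every loss is $\delta$-strongly convex.

**Distributions.** Take tables $F_1,\dots,F_{J'}:[W]\to[W]$. Call $(j,w,p,a)$ *true* if $a$ is the sign of the $p$-th entry of $u_{F_j(w)}$, and a *decoy* otherwise. Half of the clients own the odd levels, and the other half own the even levels. Client $i$ gives example $\xi$ probability $c_i(\xi)/(J'Wm)$, with the following weights.

| Weight $c_i(\xi)$ | True | Decoy |
|---|---|---|
| Client owns the level | $2(1-s/2)^2$ | $s^2/2$ |
| Client does not own the level | $s(1-s/2)$ | $s(1-s/2)$ |
| Average over clients, $c(\xi)$ | $1-s/2$ | $s/2$ |

The four entries in the first two rows sum to $2$, so each $\mathcal P_i$ has total mass one. Every ratio $c_i(\xi)/c(\xi)$ equals $s$ or $2-s$, so (2) holds. The second row does not distinguish true examples from decoys. Therefore **a client's distribution depends only on the tables it owns.** The objective is
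$$f(x)=\frac\delta2\|x\|^2+\frac12\|X_J\|^2+\frac1m\sum_\xi c(\xi)\varphi_\xi(x).$$

Define pointers $Z_0=1$ and $Z_j=F_j(Z_{j-1})$. Put $U_0=Y_0$ and $U_j=u_{Z_{j-1}}u_{Z_j}^\top$.

**Lemma 3.** The minimizer of $f$ is given by $Y_j=U_j$ for $1\le j\le J$. Moreover, $\Delta(0)=(1+\delta)r$, and for every $x$,
$$f(x)-f^*\ge\frac{r^{J-1}\Delta(0)}{2(1+\delta)}\,\|Y_J-U_J\|^2.\tag{13}$$

*Proof.* Consider level $j\le J$ at the proposed minimizer.

If $w\ne Z_{j-1}$, then (11) bounds both terms of $A_\xi$ by $\delta/8$ in absolute value. Hence $\Gamma'(A_\xi)=0$.

If $w=Z_{j-1}$, then $A_\xi=\delta/2$ for true examples and $A_\xi=2-3\delta/2$ for decoys. In both cases $\Gamma'(A_\xi)=1$.

The average weights of a true example and its decoy have sum $1$ and difference $1-s$. So level $j$ contributes $r^{j-1}U_{j-1}$ to the gradient in $Y_{j-1}$, and $-r^{j-1}(1-s)(1-\delta)U_j$ to the gradient in $Y_j$. For the last block, the term $\frac12\|X_J\|^2$ contributes $r^JU_J$ in place of a next level. Thus, for every $j\le J$,
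$$\nabla_{Y_j}f=\big(\delta r^j+r^j-r^{j-1}(1-s)(1-\delta)\big)U_j=0 .$$
This identifies the minimizer.

At $x=0$, we have $\Gamma'(A_\xi)=1$ for the examples with $j=1$ and $w=1$, and $\Gamma'(A_\xi)=0$ for all others. The only nonzero block of the gradient is then $\nabla_{Y_1}f=-(1-s)(1-\delta)U_1$. Hence $\Delta(0)=(1-s)(1-\delta)=(1+\delta)r$.

Finally, $f-\frac12\|X_J\|^2$ is convex, so $f(x)-f^*\ge\frac12r^J\|Y_J-U_J\|^2$. This is (13). ∎

### The Next Pointer Stays Hidden

The next lemma adapts the argument of Nisan and Wigderson (1993). Write $\mathrm{TV}(Z\mid\mathcal H)$ for the total variation distance between the conditional law of $Z$ given $\mathcal H$ and the uniform law on $[W]$.

**Lemma 4.** Let the tables be independent and uniformly random, and let $J\ge R+1$. Fix a deterministic protocol with $M$ bits per round. Let $\mathcal H_t$ consist of the messages of the first $t$ rounds together with $Z_1,\dots,Z_t$. Then
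$$\mathbb E\,\mathrm{TV}(Z_{R+1}\mid\mathcal H_R)\le R\sqrt{R(M+\log_2W)/W}.$$

*Proof.* Treat each half of the clients as one player whose input is its tables. Let $\gamma_t=\mathbb E\,\mathrm{TV}(Z_{t+1}\mid\mathcal H_t)$, so that $\gamma_0=0$.

Every message and every pointer is a function of one player's input and the earlier history. Fixing $\mathcal H_{t-1}$ therefore restricts the two inputs to a product set, and they remain independent.

Let $\mathcal H'$ be $\mathcal H_{t-1}$ together with the round-$t$ messages of the owner of $F_{t+1}$. Given $\mathcal H_{t-1}$, the rest of $\mathcal H_t$, including $Z_t$, is a function of the other player's input. Conditional independence now gives two facts:

- $Z_t$ has the same law given $\mathcal H'$ as given $\mathcal H_{t-1}$;
- $F_{t+1}$ has the same law given $\mathcal H_t$ as given $\mathcal H'$.

Put $\pi(w)=\mathrm{TV}(F_{t+1}(w)\mid\mathcal H')\in[0,1]$. The two facts imply
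$$\gamma_t=\mathbb E\,\pi(Z_t)\le\gamma_{t-1}+\frac1W\sum_w\mathbb E\,\pi(w).$$
Measure information in bits. Pinsker's inequality and the independence of the table entries give
$$\sum_w\mathbb E\,\pi(w)^2\le\sum_wI(F_{t+1}(w);\mathcal H')\le I(F_{t+1};\mathcal H')\le t(M+\log_2W).$$
The last step bounds mutual information by the entropy of $\mathcal H'$. By Cauchy–Schwarz, $\gamma_t\le\gamma_{t-1}+\sqrt{t(M+\log_2W)/W}$. Sum over $t\le R$. ∎

### Proof of Theorem 4

Take
$$J=R+1,\qquad\delta=\frac1{2J},\qquad W=(128R^3M)^2,\qquad m=\lceil256\,\delta^{-2}\ln W\rceil .$$
The claims about dimension and condition number follow from $d=Jm^2$ and (12).

Draw the tables independently and uniformly, and fix the protocol's randomness. Since $M+\log_2W\le2\sqrt W$, Lemma 4 gives $\mathbb E\,\mathrm{TV}(Z_J\mid\mathcal H_R)\le1/8$.

The history $\mathcal H_R$ determines $Z_{J-1}$ and the last rescaled block $\hat Y_J$ of the output. By (11), the $W$ candidates $u_{Z_{J-1}}u_w^\top$ for $U_J$ have pairwise squared distances at least $2-\delta/4\ge31/16$. So at most one of them is at squared distance less than $31/64$ from $\hat Y_J$. The probability that $U_J$ is this candidate is at most $1/W+1/8\le1/4$. Hence
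$$\mathbb E\|\hat Y_J-U_J\|^2\ge\frac34\cdot\frac{31}{64}.$$

We also have $2(1+\delta)\le5/2$ and
$$r^R\ge(1-s)^R\Big(1-\frac1{R+1}\Big)^R\ge\frac{(1-s)^R}{\mathrm e}.$$
By (13),
$$\mathbb E[f(\hat x)-f^*]\ge\frac25\cdot\frac34\cdot\frac{31}{64}\cdot\frac{(1-s)^R}{\mathrm e}\,\Delta(0)\ge\frac{(1-s)^R}{20}\,\Delta(0).$$
Average over the protocol's randomness. Since $\Delta(0)$ is the same for all tables, some fixed choice of tables satisfies the bound. ∎

### Proof of Theorem 5

Use the construction with overlap $s'\le1/2$ and
$$J=R+1,\qquad W=m=1,\qquad\delta=s'/2 .$$
Overlap $s'$ implies overlap $s$, and $r\ge(1-s')^2\ge1/4$.

Each level has total weight at most $2$ in $f_i$. Levels of the same parity involve disjoint coordinates. By (12), $f_i$ is therefore $L$-smooth with
$$L\le2+\frac{36}{\delta r}\le\frac{38}{\delta r}.$$
With $\mu=\delta$, this gives $L/\mu\le608/s'^2\le\kappa$.

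Let $E_j$ be the span of the first $j$ coordinates, with $E_0=\{0\}$. Suppose client $i$ does not own level $j+1$, and let $x\in E_j$. The two examples of that level have equal weight, so their derivatives in $X_{j+1}$ cancel. All later levels have zero gradient at $x$. Thus $\nabla f_i(E_j)\subseteq E_j$.

For $v\in E_j$, minimize $f_i+\gamma\|\cdot\|^2-\langle v,\cdot\rangle$ over $E_j$. The gradient at this minimizer both lies in $E_j$ and is orthogonal to it. So this point is the global minimizer, and the client cannot leave $E_j$.

No client owns two consecutive levels. Hence, if all subspaces lie in $E_j$ before a round, they lie in $E_{j+1}$ after it. After $R$ rounds the output has $Y_J=0$, and (13) gives
$$f(\hat x)-f^*\ge\tfrac25r^R\Delta(0)\ge\tfrac25(1-s')^{2R}\Delta(0).\qquad∎$$
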